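\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}
\newcommand{\p}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\widehat{\mathbb{R}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Extended soft modes and a high-dimensional mobility edge\\
for random block Laplacians on regular trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
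\maketitle

\begin{abstract}
We study the operator $\LL$ with quadratic form
$$
(u,\LL u)=\sum_{e=\{x,y\}}|v^e\cdot(u_x-u_y)|^2
$$
on the $Z$-regular tree, where $(v^e)_e$ are independent uniform unit vectors in $\R^d$. It is the local limit of the sparse block Laplacians on random regular graphs that serve as a mean-field model for vibrations of amorphous solids. Localized modes have been predicted near the bottom of its spectrum. We prove that for every $d\ge2$ and every $Z>2d$ the spectrum fills an interval $[0,\lambda_0)$ and is purely absolutely continuous there. When $d\to\infty$ and $Z/d\to c\in(1,\infty)$, we locate the mobility edge to leading order. With $\lambda_*=Z\sqrt{2/(\pi d)}$, the spectrum is purely absolutely continuous in $(0,(1-o(1))\lambda_*)$ and pure point above $(1+o(1))\lambda_*$. Thus the transition takes place at the scale $\sqrt d$, far outside the support of the limiting Marchenko--Pastur law.
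\end{abstract}

\section{Introduction}
\label{s:intro}

In \cite{Par,CKMZ,BPPS}, the harmonic vibrations of an amorphous solid are modelled by the following sparse block matrix. Take a random graph on $r$ vertices with mean degree $Z$, attach to its edges independent vectors $v^e$, uniform on the sphere $S^{d-1}\subset\R^d$, and put
\begin{equation}\label{L}
\LL_{rd}=\sum_eY^eY^{e\,T},\qquad Y^e=(\delta_x-\delta_y)\otimes v^e\quad\text{for }e=\{x,y\}.
\end{equation}
Each edge is a unit spring with direction $v^e$. The eigenvalues are the squared frequencies and the eigenvectors are the normal modes. The network is called hyperstatic if it has more springs than degrees of freedom, that is, if $Z>2d$.

As $r,d\to\infty$ and $Z/d\to c$, the empirical spectral distribution of $\LL_{rd}$ tends to a Marchenko--Pastur law with edges $c^\pm=(\sqrt2\pm\sqrt c)^2$. For Erd\H{o}s--R\'enyi graphs this was conjectured in \cite{CKMZ} and obtained by the moment method in \cite{PC}. Dembczak-Ko{\l}odziejczyk and Lytova \cite{DL} proved convergence in probability for a general class of isotropic vectors. Random regular graphs give the same limit \cite{CP}. For fixed $d$, Peled \cite{Pe} found the asymptotic rank of the related matrix in which the directions are generated by positions of the vertices.

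These results do not say whether the modes are extended or localized. The question is of most interest at low frequencies. For finite $d$, a vertex whose springs lie close to a hyperplane creates a soft mode, however large $Z$ is. Such vertices are rare and far apart, and one expects their modes to be localized. Benetti, Parisi, Pietracaprina and Sicuro \cite{BPPS}, using cavity computations and exact diagonalization for $d=3$, indeed predicted localized modes near the lower band edge.

We consider $Z$-regular graphs in the limit $r\to\infty$. Let $\LL$ be the operator on $\ell^2(\T;\C^d)$ defined by \eqref{L} on the infinite $Z$-regular tree $\T$, so that $0\le\LL\le2Z$. Our main result shows that the hyperstatic network has no localized phase at the bottom of its spectrum.

\begin{theorem}\label{t:1}
Let $d\ge2$ and $Z\ge2d+1$. There is $\lambda_0=\lambda_0(d,Z)>0$ such that, almost surely, the spectrum of $\LL$ contains $[0,\lambda_0)$ and is purely absolutely continuous in this interval.
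\end{theorem}

In high dimensions we determine the spectral type at all positive energies outside one relatively narrow window. Here $Z\le2d$ is allowed.

\begin{theorem}\label{t:2}
Let $Z=Z(d)$ satisfy $Z/d\to c\in(1,\infty)$ as $d\to\infty$, and put
$$
\lambda_*=Z\sqrt{\frac{2}{\pi d}}.
$$
For every $\eps\in(0,1)$ and all large enough $d$, almost surely:

(i) the spectrum of $\LL$ contains $(0,(1-\eps)\lambda_*)$ and is purely absolutely continuous in this interval;

(ii) the spectrum of $\LL$ in $((1+\eps)\lambda_*,\infty)$ is non-empty and pure point.
\end{theorem}

For finite matrices we get the following statement on the inverse participation ratio, which is the measure of localization used in \cite{BPPS}.

\begin{corollary}\label{c:1}
Fix $d,Z$ as in Theorem \ref{t:1} or \ref{t:2}, and a compact interval $I$ of positive length inside the corresponding interval of absolutely continuous spectrum. Let $(u_j)_j$ be an orthonormal eigenbasis, with eigenvalues $(\lambda_j)_j$, of $\LL_{rd}$ on a uniform random $Z$-regular graph. Then $r^{-1}\E|\{j:\lambda_j\in I\}|$ has a positive limit as $r\to\infty$, while
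$$
\frac1r\,\E\sum_{j:\,\lambda_j\in I}\ \sum_x\|u_j(x)\|^4\to0.
$$
\end{corollary}

Theorems \ref{t:1} and \ref{t:2}(i) follow from a general criterion. Put $K=Z-1$. Given an edge $e=\{x,y\}$ of $\T$, let $\sigma$ be the spectral measure of $\LL-Y^eY^{e\,T}$ at the vector $\delta_x\otimes v^e$, and let $\Gamma(z)=\int(t-z)^{-1}d\sigma(t)$. For $\lambda>0$ and $0<\eta\le1$ denote by $\nu_{\lambda,\eta}$ the law of
\begin{equation}\label{a}
a=(1+i\eta)(1+\Gamma(z)),\qquad z=\lambda(1+i\eta).
\end{equation}
This law solves the \emph{cavity equation}
\begin{equation}\label{cav}
a\overset{\rm law}{=}i\eta+\Psi,\qquad \Psi=1+v_0^TGv_0,\qquad G=H^{-1},\qquad H=\sum_{k=1}^K\frac{v_kv_k^T}{a_k}-\lambda,
\end{equation}
where $v_0,\dots,v_K$ are uniform on $S^{d-1}$, $a_1,\dots,a_K$ are copies of $a$, and all of them are independent. A \emph{boundary law} at $\lambda>0$ is a weak limit of $\nu_{\lambda_j,\eta_j}$ with $\lambda_j\to\lambda$ and $\eta_j\to0$. We call it \emph{real} if it is carried by $\R$.

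As a function of $a_1=x$, the quantity $\Psi$ is the M\"obius map
\begin{equation}\label{A}
\phi(x)=1+\alpha-\frac{\beta^2}{x+\gamma},\quad\text{with the matrix}\quad
A=\frac1\beta\begin{pmatrix}1+\alpha&(1+\alpha)\gamma-\beta^2\\1&\gamma\end{pmatrix},\quad\det A=1,
\end{equation}
where
$$
\alpha=v_0^TRv_0,\quad\beta=v_0^TRv_1,\quad\gamma=v_1^TRv_1,\qquad R=\Big(\sum_{k=2}^K\frac{v_kv_k^T}{a_k}-\lambda\Big)^{-1}.
$$

\begin{theorem}\label{t:3}
Let $d\ge2$ and $K\ge\max\{4,d+1\}$.

(i) Let $\nu$ be a real boundary law at some $\lambda\in(0,K/8)$, and let $A_1,A_2,\dots$ be independent copies of $A$, formed with $a_2,\dots,a_K$ of law $\nu$. Then for every submultiplicative matrix norm $\|\cdot\|_*$ and every $n\ge1$,
$$
K^n\,\E\|A_1\cdots A_n\|_*^{-1}\le1.
$$

(ii) If no point of an open interval $I\subset(0,\infty)$ has a real boundary law, then almost surely the spectrum of $\LL$ contains $I$ and is purely absolutely continuous in $I$.
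\end{theorem}

The mechanism behind Theorem \ref{t:3} is the resonant delocalization discovered by Aizenman and Warzel \cite{AW} for the Anderson model on trees. Rare resonances produce extended states when the Green function fails to be summable, even if it appears to be square summable. We also borrow from \cite{AW} the comparison of quantiles of imaginary parts. Testing the stability of a real solution goes back to Abou-Chacra, Thouless and Anderson \cite{ATA}. For the Anderson model, extended states at weak disorder were first obtained by Klein \cite{Kl}; see \cite{DS,JLW} for recent work. Mobility edges at large degree were located asymptotically by Bapst \cite{Ba} and proved to be sharp by Aggarwal and Lopatto \cite{AL}.

The criterion of \cite{AW} requires an independent potential with a bounded density, and it holds for almost every energy. The operator $\LL$ has no potential and does not depend monotonically on its random parameters. Theorem \ref{t:3} needs no Wegner estimate, applies to each energy, and can be checked on a product of fixed length.

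The reason for Theorem \ref{t:1} is mechanical. At zero frequency, a unit tension in a spring with direction $v_0$ is balanced by tensions $t_k$ in the next springs, $\sum_kt_kv_k=v_0$. For $d\ge2$ the directions are not parallel, and so $\sum_k|t_k|>1$. Hence the total absolute tension grows with the distance from a load, however stiff the network is.

\begin{remark}
Our proof gives no explicit value of $\lambda_0$. We say nothing about the window $[(1-\eps)\lambda_*,(1+\eps)\lambda_*]$, and we do not treat graphs with fluctuating degrees. In Corollary \ref{c:1} the interval is fixed while $r\to\infty$, so the few lowest modes of a finite sample may still be localized.
\end{remark}

Section \ref{s:cav} collects the properties of \eqref{cav}. In Section \ref{s:t3} we prove Theorem \ref{t:3}. Section \ref{s:t1} contains the proofs of Theorem \ref{t:1} and Corollary \ref{c:1}. The two parts of Theorem \ref{t:2} are proved in Sections \ref{s:t2} and \ref{s:loc}.

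\section{The cavity equation}
\label{s:cav}

Throughout, $d\ge2$ and $K\ge\max\{4,d+1\}$. We write $\C_+$ for the open upper half-plane, $\RR=\R\cup\{\infty\}$, $u\cdot v=u^Tv$, and $\|\cdot\|$ for the Euclidean and operator norms. Given $a_1,a_2,\dots$, we denote by $|a|_{(j)}$ the $j$-th smallest of their moduli.

Let $\Gamma'$ be the analogue of $\Gamma$ for the other endpoint of $e$, and let $\GG(z)$ be the $d\times d$ diagonal block of $(\LL-z)^{-1}$ at a vertex. The Schur complement and rank-one perturbation formulas give (cf.\ \cite{BPPS})
\begin{gather}
\Gamma=v_0^T\Big(\sum_{k=1}^K\frac{v_kv_k^T}{1+\Gamma_k}-z\Big)^{-1}v_0,\qquad
\GG=\Big(\sum_{k=1}^Z\frac{v_kv_k^T}{1+\Gamma_k}-z\Big)^{-1},\label{rec}\\
(Y^e,(\LL-z)^{-1}Y^e)=1-\frac1{1+\Gamma+\Gamma'}.\label{edge}
\end{gather}
Here $v_0=v^e$, the $v_k$ are the directions of the remaining (for $\GG$, all) edges at the vertex, and $\Gamma_k$ belongs to the branch beyond the $k$-th edge. The law of a branch is invariant under a simultaneous rotation of its directions. Hence the function $\Gamma_k$ is independent of $v_k$, and the functions $\Gamma,\Gamma'$ are independent. This yields \eqref{cav}. By \eqref{a},
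\begin{equation}\label{Ima}
\Im a=\eta\Big(1+\int\frac{t\,d\sigma(t)}{|t-z|^2}\Big)\ge\eta.
\end{equation}
For $a_k\in\C_+$, a vector in the kernel of $H$ is orthogonal to every $v_k$. So $H$ is invertible if $\lambda>0$, and also if $\lambda=0$ and the $v_k$ span $\R^d$.

Put $u=Gv_0$ and $t_k=v_k\cdot u/a_k$. From $Hu=v_0$ and $v_0\cdot u=\overline{u^*Hu}$ we get
\begin{equation}\label{force}
\sum_kt_kv_k=v_0+\lambda u,\qquad\Psi=1+\sum_k|t_k|^2a_k-\lambda\|u\|^2.
\end{equation}
The rank-one perturbation formula gives $\Psi=\phi(a_1)$ and
\begin{equation}\label{SM}
\frac{Gv_1}{a_1}=\frac{Rv_1}{a_1+\gamma},\qquad t_1=\frac\beta{a_1+\gamma},\qquad\phi'(a_1)=t_1^2.
\end{equation}
Let $\phi^*$ be obtained from $\phi$ by exchanging $v_0$ and $v_1$. It has the same law as $\phi$, and
\begin{equation}\label{rev}
\phi^{-1}(y)=1-\phi^*(1-y).
\end{equation}

A solution $\nu$ of \eqref{cav} can be iterated on the rooted $K$-ary \emph{tree of depth $n$}. Give the leaves $\ell$ independent values $w_\ell$ of law $\nu$, give every other vertex its own independent $v_0,\dots,v_K$, and compute the values towards the root by \eqref{cav}. Each value has law $\nu$. The path from the root to $\ell$ determines maps $\phi_1,\dots,\phi_n$, with the child on the path in the role of the index $1$. (For $\eta>0$ we include $i\eta$ in $\alpha$.) These maps are iid and independent of $w_\ell$. Let $\Phi_\ell=\phi_1\circ\dots\circ\phi_n$, $\Pi_\ell=A_1\cdots A_n$, and let $T_\ell$ be the product of the tensions $t_k$ along the path. The value $a$ of the root satisfies
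\begin{equation}\label{path}
a=\Phi_\ell(w_\ell),\quad\Phi_\ell'(w_\ell)=T_\ell^2,\quad
\Pi_\ell\binom{w_\ell}1=\frac1{T_\ell}\binom a1,\quad\Im a\ge|T_\ell|^2\,\Im w_\ell.
\end{equation}
We write $\Phi_n,\Pi_n$ when only the law matters. In the rest of this section $C$, $p$ and $\kappa$ are positive absolute constants.

\begin{lemma}\label{l:cw}
Let $v$ be uniform on $S^{d-1}$, let $B$ be complex symmetric, and let $w\ne0$. For $\delta>0$,
$$
\p\big(|v^TBv|<\delta\|B\|/d\big)\le C\sqrt\delta,\qquad
\p\big(\dist(B+wvv^T,\C I)<\delta|w|/d\big)\le C\sqrt\delta.
$$
\end{lemma}

\begin{proof}
For the first bound we may take $B$ real, by passing to its real or imaginary part. Write $v=\xi/\|\xi\|$ with $\xi$ standard Gaussian. Then $\|\xi\|$ is independent of $v$, $\p(\|\xi\|^2\le2d)\ge1/2$, and $\E(\xi^TB\xi)^2\ge2\|B\|^2$. Now apply the Carbery--Wright inequality \cite{CW}: a non-zero quadratic polynomial $Q$ satisfies $\p(|Q(\xi)|\le\delta(\E Q(\xi)^2)^{1/2})\le C\sqrt\delta$.

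The distance in the second bound is at least the modulus of the $(1,2)$ entry of $B+wvv^T$. On the sphere this entry is a quadratic form in $v$ whose matrix has norm at least $|w|/2$.
\end{proof}

\begin{lemma}\label{l:G} (Bounds for fixed $a_k$.)
Let $d\le N\le K$, $a_1,\dots,a_N\in\C_+$, $\lambda>0$ and $0\le\eta\le1$. Define $H,G,\Psi$ as in \eqref{cav}, with $N$ terms. For every $D\ge K$, with probability at least $1-C/D$,
\begin{equation}\label{three}
\|G\|\le D^p|a|_{(d)},\qquad\|G\|\le D^p\big(|a|_{(2)}+\lambda^{-1}\big),\qquad|i\eta+\Psi|\ge D^{-p}\min\{1,|a|_{(1)}^{-1}\}.
\end{equation}
If only $\Im a_k\ge0$, $a_k\neq0$ and $\lambda\ge0$, then $H$ is almost surely invertible and the first bound remains valid.
\end{lemma}

\begin{proof}
Order the terms so that $|a_1|\le\dots\le|a_N|$, and let $m_k=\min_{j\ne k}|a_j|$. Let $R_k$ be $G$ with the $k$-th term omitted. The Neumann series shows that for invertible $X$ and $b\ne0$,
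\begin{equation}\label{neu}
\|X+b\|\ge\tfrac12|b|\min\{1,\,|b|\dist(X^{-1},\C I)\}.
\end{equation}
By Lemma \ref{l:cw} with $\delta=D^{-4}$, outside an event of probability $C/D$ we have, for all $k$,
$$
\dist(R_k^{-1},\C I)\ge D^{-5}/m_k,\qquad|v_k^T(R_k+a_k)v_k|\ge D^{-5}\|R_k+a_k\|.
$$
Then \eqref{SM} and \eqref{neu} give
$$
\frac{\|Gv_k\|}{|a_k|}\le D^5\Big(1+\frac{|a_k|}{\|R_k+a_k\|}\Big)\le3D^{10}\max\Big\{1,\frac{m_k}{|a_k|}\Big\}.
$$
Thus $\|Gv_1\|\le3D^{10}|a_2|$, and $\|Gv_k\|\le3D^{10}|a_k|$ for $k\ge2$.

With probability at least $1-C/D$, each of $v_1,\dots,v_d$ is at distance at least $D^{-3}$ from the span of the other $d-1$. The matrix with these columns then has an inverse of norm at most $D^4$, and the first bound follows. The second follows from the bound on $Gv_1$ and the identity $\lambda G=-I+\sum_kGv_kv_k^T/a_k$, restricted to $v_1^\perp$. For the third, write $i\eta+\Psi=v_0^T(G+1+i\eta)v_0$ and use \eqref{neu} together with both parts of Lemma \ref{l:cw}.

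For the last assertion, apply the first bound to $a_k+is$ and $\lambda+s$, and let $s\downarrow0$. Invertibility follows by letting $D\to\infty$.
\end{proof}

\begin{lemma}\label{l:tail} (Tightness and limit laws.)
(i) Let $\Lambda=\max\{1,\lambda^{-1}\}$. Then
$$
\sup_{\lambda,\eta}\nu_{\lambda,\eta}\big(|a|>t\Lambda\ \text{ or }\ |a|<(t\Lambda)^{-1}\big)\to0,\qquad t\to\infty.
$$
If $K$ exceeds an absolute constant, this supremum is at most $Ct^{-\kappa}$ for $t\ge K^{1/\kappa}$.

(ii) Let $\nu_{\lambda_j,\eta_j}\to\nu$ weakly on the Riemann sphere, where $\lambda_j\to\lambda\ge0$ and $\eta_j\to0$. Suppose that $\nu(\{0,\infty\})=0$, which is automatic for $\lambda>0$. Then $\nu$ solves \eqref{cav} with $\eta=0$, has no atoms, and is carried either by $\R$ or by $\C_+$.
\end{lemma}

\begin{proof}
(i) Let $q(t)=\p(|a|>t\Lambda)$ and $D\ge2K$. If all $|a_k|$ exceed $D\Lambda$, then $\|G\|\le2/\lambda$. If at least two do not, we use the second bound in \eqref{three}. With $s=p+2$ this gives
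$$
q(D^s)\le K(1-q(D))\,q(D)^{K-1}+C/D\le\tfrac35q(D)+C/D,
$$
where we used $K\ge4$. Hence $q(t)\to0$ uniformly. For large $K$, put $D_j=(2K)^{s^j}$. Then $q(D_1)\le2/3$, and the first inequality gives $q(D_{j+1})\le2C/D_j$ for $j\ge1$ by induction. Therefore $q(t)\le2Ct^{-1/s^2}$ for $t\ge D_2$. The lower tail follows from $\p(|a|<D^{-p-1}\Lambda^{-1})\le C/D+q(D)$, which is a consequence of the third bound in \eqref{three}.

(ii) By Lemma \ref{l:G}, $H$ is almost surely invertible, so we can pass to the limit in \eqref{cav}. By Lemma \ref{l:cw}, $G$ is almost surely not scalar, and hence $v_0^TGv_0$ has no atoms. Finally, $t_k=v_0\cdot Gv_k/a_k\ne0$ almost surely, so \eqref{force} gives $\nu(\R)=\nu(\R)^K$.
\end{proof}

As in the Lloyd model \cite{Ll}, imaginary parts can be exchanged for Cauchy variables. For $\Im w\ge0$ put $\tilde w=\Re w+\zeta\,\Im w$, with a fresh standard Cauchy variable $\zeta$ at each use. If $a$ has law $\nu$, let $\tilde\nu$ be the law of $\tilde a$.

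\begin{lemma}\label{l:cauchy}
(i) If a law $\nu$ on $\C_+$ solves \eqref{cav} with $\lambda,\eta\ge0$, then $\tilde\nu$ solves the same equation with $\eta\zeta$ in place of $i\eta$.

(ii) Let $Q=Q_1/Q_2$, where $Q_1,Q_2$ are polynomials and $Q_2$ has no zeros in $\C_+^m$. Then for $w\in\C_+^m$ and $s>0$ we have $|Q(w)|^s\le\E|Q(\tilde w_1,\dots,\tilde w_m)|^s$.
\end{lemma}

\begin{proof}
(i) Fix generic directions and $t>0$. The function $e^{it\Psi}$ is bounded and holomorphic on $\C_+^K$, so it is the Poisson integral of its boundary values. This says that, given $a_1,\dots,a_K$, the variables $\Psi(\tilde a_1,\dots,\tilde a_K)$ and $\widetilde\Psi$ have the same characteristic function.

(ii) We have $\E\log|\tilde w_1-b|\ge\log|w_1-b|$, with equality if $\Im b\le0$. Factor $Q_1$ and $Q_2$ in one variable at a time. By Hurwitz's theorem, fixing some variables at real values outside a null set leaves $Q_2$ without zeros in the remaining half-planes. Thus $\E\log|Q(\tilde w)|\ge\log|Q(w)|$, and Jensen's inequality applies.
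\end{proof}

\section{Proof of Theorem \ref{t:3}}
\label{s:t3}

We first show that three transfer matrices can move any point of $\RR$ into any short arc. In particular they can reach the contracting direction of a long product, which is the resonance we need. If (i) failed, such resonances would push the upper tail of the imaginary part beyond itself. For (ii) we turn non-degeneracy of the imaginary part into a moment bound. Constants in this section may depend on $d$, $K$, and on $\lambda$ and $\nu$ or the energy interval.

Put $\hat x=(x,1)^T/\sqrt{1+|x|^2}$ and $\hat\infty=(1,0)^T$. This identifies $\RR$ with the lines in $\R^2$, and $|J|$ denotes the angular length of an arc $J$. Let
$$
\chi(w)=\frac{\Im w}{1+|w|^2}.
$$

\begin{lemma}\label{l:doe} (Accessibility.)
Let $\nu$ be a real boundary law at $\lambda\in(0,K/8)$. There is $M\ge1$ such that for all $x\in\RR$ and all arcs $J$,
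$$
\p\big(\|\Pi_3\|\le M,\ \Phi_3(x)\in J\big)\ge|J|/M.
$$
\end{lemma}

\begin{proof}
Taking all $a_k=b$ and all $v_k=v_0$ in \eqref{cav}, we see that the support of $\nu$ in $\RR$ is invariant under $\psi(b)=1+b/(K-\lambda b)$. The exceptional points $0$, $K/\lambda$, $\infty$ are covered by continuity, since $\nu$ has no atoms. The M\"obius map $\psi$ is a strict contraction of $[1,2]$ into itself, so its fixed point $a_*\in[1,2]$ attracts all points of $\RR$ but one. Hence $a_*$ lies in the support.

Fix $a_2=\dots=a_K=a_*$. Let $\mathcal V$ be the set of $(v_0,\dots,v_K)$ for which $R$ exists and $\beta\ne0$. It is open, dense and semialgebraic. For $x\in\RR$ let $f_x:\mathcal V\to\RR$ be the smooth semialgebraic map given by $\phi(x)$.

\emph{(a) Each $f_x$ takes infinitely many values in $(0,\infty)$.} Split $v_2,\dots,v_K$ into two groups of at least $K/4$ equal vectors, at an angle close to $\pi/2$. Since $K/(4a_*)>\lambda$, the matrix $R$ has two positive eigenvalues, and both vary with the angle. Choose the corresponding eigenvectors as $v_0$ and $v_1$, so that $\alpha,\gamma>0$ and $\beta=0$. If $x\ne-\gamma$, a small change of $v_0$ gives a point of $\mathcal V$ where $f_x$ is arbitrarily close to $1+\alpha$. This proves (a).

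\emph{(b) For $x\in(0,\infty)$ the image of $f_x$ is dense.} Take $a_1=x$ in $H$. If all $v_k$ are parallel, $H$ has one positive and $d-1$ negative eigenvalues. In the configuration of (a) it has at least two positive eigenvalues. As $(S^{d-1})^K$ is connected, the second largest eigenvalue takes all values near $0$.

Suppose that $f_x-1$ omits an interval $(y_1,y_2)$ with $0<y_1<y_2$. A negative interval is handled in the same way with $-H$. Since $v_0$ ranges over a connected sphere, we have $G\ge y_2$ or $G\le y_1$ whenever $H$ is invertible. Therefore the closed sets
$$
\mathcal A=\{\spec H\subset[0,1/y_2]\},\qquad\mathcal B=\{\spec H\cap(0,1/y_1)=\emptyset\}
$$
cover $(S^{d-1})^K$. By the previous paragraph neither is the whole space, so they intersect. At a common point $H=0$. But $\Tr H$ does not depend on the directions, so it vanishes identically. Then $\mathcal A=\{H=0\}\subset\mathcal B$, a contradiction. This proves (b).

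The image of $f_x$ and its set of critical values are semialgebraic, hence finite unions of points and arcs \cite{BCR}. By (b) and Sard's theorem, for $x\in(0,\infty)$ all but finitely many points of $\RR$ are attained regular values of $f_x$.

Now fix $x,y\in\RR$. By (a), choose $\phi_3$ with $x'=\phi_3(x)\in(0,\infty)$. By (a) and \eqref{rev}, choose $\phi_1$ such that $y'=\phi_1^{-1}(y)$ is an attained regular value of $f_{x'}$. Choose $\phi_2$ with $\phi_2(x')=y'$. Then $\Phi_3(x)=y$, and the derivative of $\Phi_3(x)$ in one local coordinate of the directions is non-zero. When this coordinate runs over a small interval, $\Phi_3(x)$ covers a fixed neighbourhood of $y$ at bounded speed. This remains true if $x$, the other coordinates and the $a_k$ are changed slightly. Since $a_*$ is in the support of $\nu$, the lemma holds for starting points near $x$ and arcs near $y$. Compactness of $\RR\times\RR$ finishes the proof.
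\end{proof}

\begin{proof}[Proof of Theorem \ref{t:3}(i)]
Suppose that the inequality fails for some $n_0$. By submultiplicativity, independence and equivalence of norms, $K^n\E\|\Pi_n\|^{-1}\to\infty$ along the multiples of $n_0$. We claim that
\begin{equation}\label{large}
\E\big[\|\Pi_{n+1}\|^{-1};\ \|\Pi_{n+1}\|\ge4M\big]\ge C^{-1}\E\|\Pi_n\|^{-1}.
\end{equation}
Indeed, $\|A\|\ge1/|\beta|$ is finite and unbounded. So there are $M_1,M_2$ such that both $\{\|A\|\le M_1\}$ and $\{16M^2M_1\le\|A\|\le M_2\}$ have positive probability. Impose the first event on $A_{n+1}$ if $\|\Pi_n\|\ge4MM_1$, and the second otherwise. Since $\|X^{-1}\|=\|X\|$ on $SL_2(\R)$, we get \eqref{large}.

If $X\in SL_2(\R)$ and $\|X\|\ge4M$, then $\|X\hat y\|<1/(2M)$ on an arc of length at least $1/(4M\|X\|)$. By Lemma \ref{l:doe} and \eqref{large}, we can therefore fix $N=n+4$ such that
$$
\p(\|\Pi_N\hat x\|<1/2)\ge4K^{-N}\qquad\text{for all }x\in\RR.
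$$
Let $\nu_j=\nu_{\lambda_j,\eta_j}\to\nu$, and let $\Pi_N^{(j)}$ be the corresponding complex products. They converge in law to $\Pi_N$. A sequence $(w_i)_i$ with $\chi(w_i)\to0$ has all its limit points in $\RR$. Hence, by the portmanteau theorem, there is $\chi_0>0$ such that for all large $j$,
\begin{equation}\label{amp}
\p(\|\Pi_N^{(j)}\hat w\|<1/2)\ge3K^{-N}\qquad\text{whenever }0<\chi(w)\le\chi_0.
\end{equation}

Put $\delta=K^{-2N}$ and choose $\tau_j$ with $\nu_j(\chi>\tau_j)\le\delta\le\nu_j(\chi\ge\tau_j)$. By \eqref{Ima}, $\tau_j>0$. Iterate $\nu_j$ on the tree of depth $N$. Using extra randomness if necessary, mark the leaves independently, each with probability exactly $\delta$, so that marked leaves have $\chi(w_\ell)\ge\tau_j$. Let $E_\ell$ be the event that $\ell$ is marked and $\|\Pi_\ell\hat w_\ell\|<1/2$. On this event \eqref{path} gives
$$
\chi(a)\ge\chi(w_\ell)\,\|\Pi_\ell\hat w_\ell\|^{-2}>\tau_j.
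$$
Since $\nu$ is real, $\nu_j(\chi>\chi_0)\to0$. So \eqref{amp} and the independence of $\Pi_\ell$ and $w_\ell$ give $\p(E_\ell)\ge3K^{-N}(\delta-o(1))$. Also $\p(E_\ell\cap E_{\ell'})\le\delta^2$ for $\ell\ne\ell'$. By Bonferroni's inequality,
$$
\delta\ge\p(\chi(a)>\tau_j)\ge3\delta-K^{2N}\delta^2-o(1)=2\delta-o(1),\qquad j\to\infty,
$$
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:3}(ii)]
We use the following observation. Let $\theta\in(0,1/2)$, and let $X_k\in[0,1]$ be iid, independent of the $v_k$, with $\p(X_k\le t)\le Ct^\theta$. Then
\begin{equation}\label{net}
\p\Big(\lambda_{\min}\Big(\sum_{k=1}^NX_kv_kv_k^T\Big)\le t\Big)\le Ct^{N\theta-(d-1)/2},\qquad0<t\le1.
\end{equation}
Indeed, on this event some point $y$ of a $\sqrt t$-net of the sphere satisfies $X_k(v_k\cdot y)^2\le4t$ for all $k$. The net can be chosen with at most $Ct^{-(d-1)/2}$ points, and $\E|v_k\cdot y|^{-2\theta}<\infty$.

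Let $\lambda$ range over a compact interval $I'\subset I$, and put $F(t)=\nu_{\lambda,\eta}(\chi\le t)$. For $\eta$ bounded away from $0$, the variable $\chi(a)$ is bounded away from $0$. By Lemma \ref{l:tail} and the hypothesis, all boundary laws at points of $I'$ are carried by $\C_+$. Hence $F(t)\to0$ as $t\to0$, uniformly in $\lambda\in I'$ and $\eta$.

In \eqref{cav}, let $j$ minimize $\chi(a_j)$ and let $\chi_{(2)}$ be the second smallest of the $\chi(a_k)$. Put
$$
S^2=\sum_{k\ne j}\big(|t_k|^2+|v_k\cdot u|^2\big),\qquad\omega_j=\lambda_{\min}\Big(\sum_{k\ne j}v_kv_k^T\Big),\qquad\delta_j=\dist(v_0,\R v_j),
$$
where $1\le k\le K$. By \eqref{force}, $\Im a\ge\chi_{(2)}S^2$. Clearly $\|u\|^2\le S^2/\omega_j$. Projecting the first identity in \eqref{force} onto $v_j^\perp$ gives $\delta_j\le\sqrt KS+\lambda\|u\|\le CS/\sqrt{\omega_j}$. Thus $1+|a|^2\le CS^2/(\omega_j\delta_j^2)$, and
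$$
\chi(a)\ge\Xi\,\chi_{(2)},\qquad\Xi=C^{-1}\min_{i\le K}\omega_i\delta_i^2.
$$
The variable $\Xi$ is independent of the $a_k$, so $F(t)\le K^2\,\E F(t/\Xi)^2$.

For each $i$, $\omega_i$ and $\delta_i$ are independent. Using \eqref{net} with $X_k=1$, $N=K-1\ge d$ and an exponent close to $1/2$, we get $\E\,\Xi^{-\theta}<\infty$ for all $\theta<1/2$. Choose $t_0$ with $K^2F(t_0)\E\,\Xi^{-\theta}\le1/2$ for all $\lambda\in I'$ and all $\eta$. The number $B=\sup_tF(t)t^{-\theta}$ is finite for each $\eta>0$, and $F(t)^2\le(F(t_0)B+t_0^{-\theta})t^\theta$. Hence $B\le B/2+C$, that is, $F(t)\le Ct^\theta$ uniformly.

Since $-\Im(1/a_k)\ge\chi(a_k)$, formula \eqref{rec} gives $\|\GG(z)\|^{-1}\ge\lambda_{\min}(\sum_{k\le Z}\chi(a_k)v_kv_k^T)$. For $N=Z\ge d+2$ and $\theta$ close to $1/2$, the exponent in \eqref{net} exceeds $1$. So $\E\|\GG(z)\|^s$ is uniformly bounded for some $s>1$. By Fatou's lemma, almost surely
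$$
\liminf_{y\downarrow0}\int_{I'}\big(\Im\Tr\GG(\lambda+iy)\big)^s\,d\lambda<\infty.
$$
A measure whose Poisson integrals are bounded in $L^s(I')$ along a sequence $y\downarrow0$ is absolutely continuous in the interior of $I'$ \cite{Si,Kl}. This applies at every vertex. Finally, for almost every $\lambda\in I$ the $a_k$ almost surely have limits as $\eta\downarrow0$. The law of these limits is a boundary law, so they lie in $\C_+$. Thus $\Im\GG(\lambda+i0)>0$, and $I$ is contained in the spectrum.
\end{proof}

\section{Proof of Theorem \ref{t:1}}
\label{s:t1}

Let $Z\ge2d+1$. We construct the solution $\nu_0$ of the static equation, that is, of \eqref{cav} with $\lambda=\eta=0$. Force balance shows that it violates the inequality of Theorem \ref{t:3}(i). The main work is to prove that $\nu_{\lambda,\eta}\to\nu_0$ however $(\lambda,\eta)$ approaches $(0,0)$, although the energies $\lambda$ belong to the spectrum.

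\begin{lemma}\label{l:static} (Solvability and uniqueness in the static case.)
The limit $\Gamma(0)=\lim_{s\downarrow0}\Gamma(-s)$ is almost surely finite, and $0$ is almost surely not an eigenvalue of $\LL$. The law $\nu_0$ of $1+\Gamma(0)$ is the only solution of the static equation on $(0,\infty)$.
\end{lemma}

\begin{proof}
At $z=-s$, formula \eqref{rec} and the rank-one perturbation formula give
$$
d-s\Tr\GG=\sum_{k=1}^Z\frac{v_k^T\GG v_k}{1+\Gamma_k}=\sum_{k=1}^Z\frac{\Gamma_k'}{1+\Gamma_k+\Gamma_k'}.
$$
Taking expectations and using the symmetry between $\Gamma$ and $\Gamma'$, we obtain
\begin{equation}\label{maxwell}
\E\frac1{1+\Gamma+\Gamma'}\ge1-\frac{2d}Z>0.
\end{equation}
Thus $\Gamma(0)<\infty$ with positive probability. Almost surely any $d$ directions at a vertex are linearly independent. By \eqref{rec}, $\Gamma(0)$ is then finite if and only if at least $d$ of the $\Gamma_k(0)$ are finite. Iterating this rule shows that $\{\Gamma(0)<\infty\}$ is a tail event up to a null set, so it has probability one. It follows that $\nu_0$ solves the static equation and that $\GG(-s)$ stays bounded as $s\downarrow0$. The latter excludes the eigenvalue $0$.

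Any solution $\nu$ on $(0,\infty)$ is carried by $(1,\infty)$. The recursion \eqref{rec} is increasing in $\Gamma_k\ge0$ and in $z\le0$. Its iterates at $z=-s$, started from $\Gamma=0$, correspond to compressions of the branch operator to finite balls, and so converge to $\Gamma(-s)$. Hence $\nu$ stochastically dominates $\nu_0$. The computation leading to \eqref{maxwell}, done with $s=0$, gives $\E(a+a'-1)^{-1}=1-2d/Z$ for independent $a,a'$, both under $\nu$ and under $\nu_0$. Therefore $\nu=\nu_0$.
\end{proof}

In the next two lemmas all maps are formed with $\nu_0$ and $\lambda=\eta=0$. Then $R>0$ and $\beta^2\le\alpha\gamma$, so $\beta A$ has positive entries.

\begin{lemma}\label{l:grow} (Growth of the total tension.)
$K^n\E\|\Pi_n\|^{-1}\to\infty$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Consider the tree of depth $n$. The entries of $\Pi_\ell$ have one sign and $w_\ell\ge1$. So \eqref{path} gives $\|\Pi_\ell\|\le(1+a)/|T_\ell|$, and
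$$
K^n\E\|\Pi_n\|^{-1}\ge\E\frac{\sum_\ell|T_\ell|}{1+a}.
$$
Taking the scalar product of the first identity in \eqref{force} with $v_0$, we get $\sum_k|t_k||v_k\cdot v_0|\ge1$ at every vertex. By induction, $\sum_\ell|T_\ell|Q_\ell\ge1$, where $Q_\ell$ is the product of the $n$ independent factors $|v_k\cdot v_0|$ along the path to $\ell$. Since $d\ge2$, there is $m$ with $K\E|v_1\cdot v_0|^m<1$. Then $\E\max_\ell Q_\ell^m\to0$, and so $\sum_\ell|T_\ell|\to\infty$ in probability. The law of $a$ is $\nu_0$ for every $n$, and the lemma follows.
\end{proof}

\begin{lemma}\label{l:neg} (Negative values do not propagate.)
Let $\mathcal N=(-\infty,0]\cup\{\infty\}$ and $g_n(x)=K^n\p(\Phi_n(x)\in\mathcal N)$. Then $\sup_{x\in\RR}g_n(x)\to0$.
\end{lemma}

\begin{proof}
We first show that $g_n\to0$ in $L^1_{\rm loc}(\R)$. By \eqref{rev},
$$
g_n(1-y)=U_n(y):=K^n\p\big(y\in\Phi_n([1,\infty])\big),
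$$
which vanishes for $y<1$. Define $U_n^M$ in the same way with $[1,M]$ in place of $[1,\infty]$. Fix $M$ such that $K\p(1+\alpha>M)\le1/2$ and $\nu_0([1,M])\ge1/2$. Since $\phi([1,\infty])\subset[1,1+\alpha]$, we have
\begin{equation}\label{U}
U_{n+1}\le KU_n^M+\tfrac12U_n.
\end{equation}
On $(0,\infty)$ the M\"obius map $\Phi_n$ is positive, increasing and concave, and its pole is negative. Hence for $1\le w\le M$ we have $\Phi_n'(1)\le M^2\Phi_n'(w)$ and $\Phi_n(w)\le M\Phi_n(1)$. With an independent $w$ of law $\nu_0$, this gives for every $b>1$
$$
\int_1^bU_n^M\le MK^n\E\big[\Phi_n'(1);\,\Phi_n(1)\le b\big]\le2M^3K^n\E\big[\Phi_n'(w);\,\Phi_n(w)\le Mb\big].
$$
By \eqref{path}, the right-hand side equals $2M^3\E[\sum_\ell T_\ell^2;\,a\le Mb]$, where the sum runs over generation $n$ of any tree of depth at least $n$. Iterating the identity $a=1+\sum_kt_k^2a_k$ from \eqref{force}, we see that the sum of $T_\ell^2$ over all generations is at most $a$. So $\sum_n\int_1^bU_n^M<\infty$, and \eqref{U} gives $\int_1^bU_n\to0$.

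Next we show that the laws of $\phi(x)$, $x\in\RR$, are tight in $\R$ and uniformly absolutely continuous. Tightness follows from \eqref{A}, because $\gamma$ has no atoms. Write $\phi(x)=1+v_0^TB_xv_0$ with $B_x=R-Rv_1v_1^TR/(x+\gamma)$. The difference $\Delta$ between the extreme eigenvalues of $B_x$ satisfies
$$
\Delta\ge\Delta_0:=\dist\big(R,\ {\rm span}\{I,Rv_1v_1^TR\}\big).
$$
We have $\Delta_0>0$ almost surely, since otherwise $v_1$ would be an eigenvector of the non-scalar matrix $R$. Let $\varrho$ be the length of the projection of $v_0$ onto the plane of two extreme eigenvectors. Given all variables except the polar angle $\varphi$ of this projection, $\phi(x)={\rm const}+\varrho^2\Delta\cos^2\varphi$ with $\varphi$ uniform. Therefore a Borel set $E$ of Lebesgue measure $s$ satisfies
$$
\p(\phi(x)\in E)\le\E\min\big\{1,\,C\sqrt{s/(\varrho^2\Delta_0)}\big\}.
$$
This bound does not depend on $x$ and tends to $0$ with $s$.

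Finally, $g_{n+1}(x)=K\E g_n(\phi(x))$. Given $\tau>0$, the two steps above show that for all large $n$ we have $\sup_x\p(g_n(\phi(x))>\tau)\le1/(2K)$. Then $\sup g_{n+1}\le K\tau+\frac12\sup g_n$, so $\limsup_n\sup g_n\le2K\tau$.
\end{proof}

\begin{lemma}\label{l:stab} (Stability.)
$\nu_{\lambda,\eta}\to\nu_0$ as $(\lambda,\eta)\to(0,0)$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of limit points, viewed as laws on the Riemann sphere. It is the decreasing intersection of the closures of the connected sets $\{\nu_{\lambda,\eta}:\lambda,\eta<s\}$ in a compact space, so it is connected. It contains $\nu_0$, because for fixed $\eta$ dominated convergence gives $\Gamma(\lambda(1+i\eta))\to\Gamma(0)$ as $\lambda\to0$. So it suffices to show that $\nu_0$ is isolated in $\Omega$.

Let $\nu\in\Omega$ be close to $\nu_0$. If $|a|_{(d)}$ is large, then at least two of the $|a_k|$ are large. Hence the first bound in \eqref{three} implies $\nu(\{\infty\})\le K^2\nu(\{\infty\})^2$. This mass is small, so it vanishes. The third bound in \eqref{three} then gives $\nu(\{0\})=0$. By Lemmas \ref{l:tail} and \ref{l:cauchy}, $\tilde\nu$ is a real solution of the static equation. It is also close to $\nu_0$.

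Let $q=\tilde\nu((-\infty,0))$. Fix $n$ with $\sup g_n<1/4$, and iterate $\tilde\nu$ on the tree of depth $n$. If all leaves are positive, so is the root. Separating the cases of one and of several negative leaves, we get
$$
q\le K^{2n}q^2+q\,K^n\sup_{x\in\RR}\p_{\tilde\nu}(\Phi_n(x)\in\mathcal N),
$$
where the subscript means that $\Phi_n$ is formed with $\tilde\nu$. The set $\mathcal N$ is closed and $\RR$ is compact. By the portmanteau theorem, the last term is at most $q/2$ when $\tilde\nu$ is close enough to $\nu_0$. As $q$ is small, it follows that $q=0$. Then $\nu$ must be real, and $\nu=\tilde\nu=\nu_0$ by Lemma \ref{l:static}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:1}]
By Lemma \ref{l:grow}, fix $n$ with $K^n\E\|\Pi_n\|^{-1}>1$ in the static case. Suppose that there are real boundary laws at energies $\lambda_j\to0$. By Lemma \ref{l:stab} they converge to $\nu_0$, so the corresponding products $\Pi_n$ converge in law. Since $\|\Pi_n\|^{-1}\le1$, the expectations converge too, which contradicts Theorem \ref{t:3}(i). Thus some interval $(0,\lambda_0)$ has no real boundary laws. Theorem \ref{t:3}(ii) applies to it, and Lemma \ref{l:static} covers the point $0$.
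\end{proof}

\begin{proof}[Proof of Corollary \ref{c:1}]
Let $\mu_x=\sum_j\|u_j(x)\|^2\delta_{\lambda_j}$ for a uniformly chosen vertex $x$. Each moment of $\mu_x$ depends on a bounded neighbourhood of $x$, which is a tree with probability tending to one. So $\mu_x$ converges in law to the measure $\mu$ with Stieltjes transform $\Tr\GG$. By the corresponding theorem, $\mu$ has no atoms in $I$ and $\E\mu(I)>0$. This gives the first assertion. For a partition of $I$ into intervals $J$, the second quantity is at most $\E\sum_J\mu_x(J)^2$, which tends to $\E\sum_J\mu(J)^2$. The last expression tends to $0$ with the mesh of the partition.
\end{proof}

\section{Proof of Theorem \ref{t:2}(i)}
\label{s:t2}

Suppose that $\nu$ is a real boundary law at some $\lambda\in(0,(1-\eps)\lambda_*)$. By Theorem \ref{t:3}(ii), it suffices to reach a contradiction for large $d$. We apply Theorem \ref{t:3}(i) twice with $n=1$. The first application shows that $R$ is small, and the second gives the constant in $\lambda_*$.

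From now on constants $C$ may depend on $c$ and $\eps$, but not on $d$. The abbreviation ``whp'' means with probability $1-o(1)$ as $d\to\infty$, uniformly in $\lambda$ and $\nu$. We use the standard bound for independent sub-Gaussian isotropic vectors \cite[Theorem 5.39]{Ve}: since $K=O(d)$, there is a constant $C_0$ such that
\begin{equation}\label{W}
\p\Big(\Big\|\sum_{k=1}^Kv_kv_k^T\Big\|>C_0\Big)\le e^{-d}.
\end{equation}

\begin{lemma}\label{l:small}
Let $S=\|R\|_{HS}/\sqrt d$. Then $S\le d^{-1/4}$ whp.
\end{lemma}

\begin{proof}
Given $R$, we have $\E\|Rv_0\|^2=S^2$, $\E\beta^2=S^2/d$ and $\E\beta^4\le9S^4/d^2$. By the Paley--Zygmund and Markov inequalities, with conditional probability at least $1/C$,
$$
|\beta|\ge S/\sqrt{2d}\quad\text{and}\quad|\alpha|,|\beta|,|\gamma|\le CS.
$$
For $\tau\ge1$ let $\|X\|_*=\|D_\tau^{-1}XD_\tau\|$, where $D_\tau={\rm diag}(\tau,1)$. On the above event $\|A\|_*\le C(\tau+S^2/\tau)/|\beta|$. So Theorem \ref{t:3}(i) gives
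$$
\E\frac{S\tau}{S^2+\tau^2}\le\frac{C\sqrt d}K\le\frac C{\sqrt d}.
$$
Taking $\tau=\max\{1,s\}$, we get $\p(s\le S\le2s)\le Cd^{-1/4}$ for all $s\ge d^{-1/4}$. Hence for every fixed $m$,
\begin{equation}\label{window}
\sup_{s\ge d^{-1/4}}\p(s\le S\le sd^m)=o(1).
\end{equation}
It remains to show that whp $S$ is bounded by a fixed power of $d$.

Let $b$ be the $d$-th smallest of $|a_2|,\dots,|a_K|$, so that $b\ge|a|_{(d)}$. Since $\lambda\le d$, Lemmas \ref{l:G} and \ref{l:tail} provide an absolute constant $m$ such that
$$
\|G\|,\|R\|\le d^mb\quad\text{whp},\qquad\nu(|a|>d^m/\lambda)=o(1).
$$
Applying $R^{-1}$ to a unit vector orthogonal to the $d-1$ directions with the smallest $|a_k|$, $k\ge2$, we also get $\|R\|^{-1}\le K/b+\lambda$.

Fix $\theta\in(1/c,1)$. As $\nu$ has no atoms, there is $t$ with $\nu(|a|\le t)=\theta$. Then $\lambda\le d^m/t$. By the law of large numbers $b\le t$ whp, so $S\le d^mt$ whp. Suppose that $t\ge d^{m+2}$. With probability $1-\theta$ we have $|\Psi|>t$, and then $\|G\|\ge t/2$. Hence with probability at least $1-\theta-o(1)$ we have $b\ge td^{-m}/2$ and
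$$
S\ge d^{-1/2}(K/b+\lambda)^{-1}\ge td^{-m-2}.
$$
Together with $S\le d^mt$, this contradicts \eqref{window}. So $t<d^{m+2}$ and $S\le d^{2m+2}$ whp.
\end{proof}

By Lemma \ref{l:small} and Markov's inequality,
\begin{equation}\label{abc}
|\alpha|,|\beta|,|\gamma|\le d^{-1/8}\quad\text{whp}.
\end{equation}
Write $\beta=\|Rv_1\|X$, where $X$ is distributed as a coordinate of $v_0$ and is independent of $(a_k,v_k)_{k\ge1}$. The density $f_X$ of $X$ satisfies $|x|f_X(x)\le C$. Therefore
$$
\p\Big(\Big|\frac{\beta^2}{a_1+\gamma}-1\Big|\le2d^{-1/8}\Big)\le Cd^{-1/8}.
$$
With \eqref{A} and \eqref{abc}, this gives $\nu(|a|\le d^{-1/8})=o(1)$.

So whp only $o(d)$ indices have $|a_k|\le d^{-1/8}$. By \eqref{W}, the restriction of $R^{-1}$ to the orthogonal complement of their directions has norm at most $\lambda+C_0d^{1/8}$. Hence $(1-o(1))d$ singular values of $R$ are at least $(\lambda+C_0d^{1/8})^{-1}$. Since $v_1$ is independent of $R$ and $\lambda_*$ is of order $\sqrt d$,
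$$
\|Rv_1\|\ge\frac{1-o(1)}{(1-\eps)\lambda_*}\quad\text{whp}.
$$
Now let $\|\cdot\|_*$ be the maximal absolute row sum. By \eqref{A} and \eqref{abc}, $\|\beta A\|_*=1+o(1)$ whp. As $\sqrt d\,X$ converges in law to a standard Gaussian variable, Fatou's lemma gives
$$
K\,\E\|A\|_*^{-1}\ge(1-o(1))\frac{K\sqrt{2/(\pi d)}}{(1-\eps)\lambda_*}=\frac{1-o(1)}{1-\eps}.
$$
For large $d$ this contradicts Theorem \ref{t:3}(i). \qed

\section{Localization. Proof of Theorem \ref{t:2}(ii)}
\label{s:loc}

We follow the fractional moment and Simon--Wolff approach \cite{AM,SW}, with a transfer operator of the kind used in \cite{ATA,Ba,AL}. The directions supply the density bound that usually comes from a potential. The transfer operator is a multiple of an average of isometries, so atypical configurations can be estimated by their probability alone.

Let $I=[(1+\eps)\lambda_*,4Z]$ and $\lambda\in I$. We take $d$ large and then $\eta\le\eta_0(d)$ small. Constants $C_d$ may depend on $d$, but not on $\lambda$ or $\eta$. All maps $\phi$ are now real and are formed with the law $\tilde\nu=\tilde\nu_{\lambda,\eta}$. We write $s_1(B)\ge s_2(B)\ge\dots$ for singular values.

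\begin{lemma}\label{l:dens} (Bounded densities.)
Let $m\ge1$ and $d\ge2m+11$. For fixed real non-zero $a_1,\dots,a_K$, the variable $\Psi$ has a density bounded by
$$
C_m\,d\,h^2|a|_{(m+2)},\qquad h=\lambda+K/|a|_{(m)},
$$
where $C_m$ depends only on $m$. Consequently, the density $f$ of $\tilde\nu$ is bounded by $C_d$.
\end{lemma}

\begin{proof}
For real symmetric $B$ and standard Gaussian $\xi$, the characteristic function of $\xi^TB\xi$ at $\tau$ has modulus at most $(1+4\tau^2s_3(B)^2)^{-3/4}$. By Fourier inversion and the comparison used in Lemma \ref{l:cw}, $\p(|v^TBv|\le t)\le Cdt/s_3(B)$. So we have to bound $\E\,s_3(G-y)^{-1}$ uniformly in $y\in\R$.

Up to a term of rank at most $m-1$, the matrix $H$ has norm at most $h$. Since $1-yH=H(G-y)$, we get $s_{m+2}(1-yH)\le h\,s_3(G-y)$. If $|y|h\le1/2$, the left-hand side is at least $1/2$. This suffices, because $h|a|_{(m+2)}\ge1$. Otherwise
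$$
s_3(G-y)^{-1}\le2h^2/s_{m+2}(X),\qquad X=H-1/y.
$$
Put $j=m+2$. Obtain $X'$ from $X$ by resampling the $j$ directions with the smallest $|a_k|$, and let $V$ be the $d\times2j$ matrix of these directions and their new copies. Then
$$
s_j(X)+s_j(X')\ge s_{2j}(X-X')\ge s_{2j}(V)^2/|a|_{(j)}.
$$
The squared distance of a column of $V$ from the span of the others has the Beta law with parameters $(d-2j+1)/2\ge4$ and $(2j-1)/2$. Hence $\p(s_{2j}(V)^2\le2t)\le C_mt^4$. Since $X$ and $X'$ are conditionally iid, $\p(s_j(X)\le t/|a|_{(j)})\le C_mt^2$. Thus $\E\,s_j(X)^{-1}\le C_m|a|_{(j)}$, which proves the first assertion.

By Lemma \ref{l:tail}, $\E|a|^{\pm\kappa'}\le C_d$ for an absolute $\kappa'\in(0,1)$. The same holds for $\tilde a$, because given $a$, the variable $-1/\tilde a$ has the law of $\tilde w$ with $w=-1/a$. Fix $m>4/\kappa'$. For $K$ independent copies of $\tilde a$ and large $d$, we then have $\E h^4\le C_d$ and $\E|\tilde a|_{(m+2)}^2\le C_d$. The second assertion now follows from Lemma \ref{l:cauchy}(i).
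\end{proof}

Call a real number \emph{typical} if it lies in $[1/2,3/2]$. Call a map $\phi$ \emph{good} if its $a_2,\dots,a_K$ are typical and $\|\sum_{k\ge2}v_kv_k^T\|\le C_0$. For a good map,
$$
|\alpha|,|\beta|,|\gamma|\le\|R\|\le\rho:=\big((1+\eps)\lambda_*-2C_0\big)^{-1}=O(d^{-1/2}).
$$
Let $\mathcal E_n$ be the event that $\phi_1,\dots,\phi_n$ are good. In the next lemma we allow each $\alpha_j$ to be shifted by a fixed real number $\xi_j$ with $|\xi_j|\le\rho$.

\begin{lemma}\label{l:good} (Products of good maps.)
Let $\vartheta=(1+\eps/2)^{-1}$. For all $x\in\RR$ and $n\ge4$,
$$
\p\big(\mathcal E_6,\ \Phi_6(x)\text{ is not typical}\big)\le Cd^{-7},\qquad
\E\big[\|\Pi_n\hat x\|^{-1};\mathcal E_n\big]\le Cnd^3(\vartheta/K)^{n-3}.
$$
\end{lemma}

\begin{proof}
Write the second row of $\Pi_n$ as $\pm b_n^{-1}(1,-\pi_n)$ with $b_n>0$. Then
$$
\Phi_n(x)=\Phi_n(\infty)-\frac{b_n^2}{x-\pi_n},\qquad\pi_n=\phi_n^{-1}(\pi_{n-1}),\qquad b_n=\frac{b_{n-1}|\beta_n|}{|1+\alpha_n+\xi_n-\pi_{n-1}|},
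$$
with $\pi_1=-\gamma_1$ and $b_1=|\beta_1|$. On $\mathcal E_n$, induction gives
$$
|\pi_n|\le2\rho,\qquad|\Phi_n(\infty)-1|\le3\rho,\qquad b_n\le\frac{b_{n-1}|\beta_n|}{1-4\rho}\le b_{n-1}.
$$
Goodness does not involve $v_0$. Averaging over $v_0$, for a good map we get $\E|\beta|\le(1+o(1))\rho\sqrt{2/(\pi d)}$ and $\E\beta^2\le\rho^2/d$. By the definition of $\lambda_*$,
\begin{equation}\label{bn}
\E[b_n;\mathcal E_n]\le(\vartheta/K)^n,\qquad\E[b_n^2;\mathcal E_n]\le(C/d^2)^n.
\end{equation}
For $n\ge2$, \eqref{rev} gives $\pi_n=1-\phi_n^*(1-\pi_{n-1}+\xi_n)$, where $\phi_n^*$ is the unshifted reversed map. On $\mathcal E_{n-1}$ its argument is typical. Condition on the first $n-1$ maps and on typical $a_2,\dots,a_K$ in the last one. By Lemma \ref{l:dens} with $m=1$, the conditional density of $\pi_n$ is at most $Cd^3$.

If $\Phi_6(x)$ is not typical, then $|x-\pi_6|\le4b_5^2$. With \eqref{bn} this gives the first bound. For the second, note that
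$$
\|\Pi_n(x,1)^T\|\ge C^{-1}\max\{|x-\pi_n|/b_n,\ b_n\}.
$$
For $|x|\ge1$ this gives $\|\Pi_n\hat x\|^{-1}\le Cb_n$, and \eqref{bn} suffices. For $|x|\le1$, put $s=1-1/n$. Then $\|\Pi_n\hat x\|^{-1}\le Cb_{n-1}^{2s-1}|x-\pi_n|^{-s}$. By the density bound and Jensen's inequality, the expectation of this over $\mathcal E_n$ is at most $Cnd^3(\vartheta/K)^{(n-1)(2s-1)}$. Finally, $(n-1)(2s-1)\ge n-3$.
\end{proof}

\begin{lemma}\label{l:bad}
A map $\phi$ is good with probability at least $1-e^{-d/3}$.
\end{lemma}

\begin{proof}
Let $q(\lambda)$ be the probability that $\tilde a$ is not typical. Iterate the equation of Lemma \ref{l:cauchy}(i) on the tree of depth $6$. For small $\eta$, outside an event of probability $e^{-d/2}$, every vertex satisfies $\|\sum_{k\ge1}v_kv_k^T\|\le C_0$ and $|\eta\zeta|\le\rho$. In that case a vertex with typical children is typical. If exactly one leaf is not typical, all maps on its path are good. So Lemma \ref{l:good} gives
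$$
q\le e^{-d/2}+K^{12}q^2+CK^6d^{-7}q.
$$
Hence either $q\le2e^{-d/2}$ or $q\ge K^{-12}/4$. At $\lambda=4Z$ we have $|\Gamma|\le1/(2Z)$ and $\Im a=O(\eta)$, so the first case holds there for small $\eta$. For fixed $\eta$, $q$ is continuous in $\lambda$. Thus the first case holds on all of $I$. A union bound and \eqref{W} finish the proof.
\end{proof}

\begin{lemma}\label{l:frac} (Fractional moments.)
There is $\theta=\theta(d)\in(0,1/2)$ such that $\E\chi(a)^\theta\le C_d\,\eta^\theta$ for $a$ of law $\nu_{\lambda,\eta}$.
\end{lemma}

\begin{proof}
For $0<\theta\le1/2$ put
$$
U_\phi^\theta g=(g\circ\phi^{-1})\,|(\phi^{-1})'|^\theta,\qquad\KK_\theta=K\,\E\,U_\phi^\theta.
$$
Each $U_\phi^\theta$ is a positivity preserving isometry of $L^{1/\theta}(\R)$, and $\KK_\theta^n=K^n\E\,U_{\Phi_n}^\theta$.

Take first $\theta=1/2$ and $g_0(x)=(1+x^2)^{-1/2}$. Then
$$
U_{\Phi_n}^{1/2}g_0(x)=\frac{g_0(x)}{\|\Pi_n^{-1}\hat x\|},\qquad(U_{\Phi_n}^{1/2})^*g_0(x)=\frac{g_0(x)}{\|\Pi_n\hat x\|}.
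$$
By \eqref{rev}, $\Phi_n^{-1}$ has the law of $\Phi_n$ conjugated by $x\mapsto1-x$, and this symmetry preserves $\mathcal E_n$. So the second bound of Lemma \ref{l:good} also holds for $\Pi_n^{-1}$. We use the Schur test with weight $g_0$ on $\mathcal E_n$, and the isometry property and Lemma \ref{l:bad} on its complement. For $n=\lfloor\sqrt d\rfloor$ and large $d$ this gives
$$
\|\KK_{1/2}^n\|\le Cnd^6\vartheta^n+nK^ne^{-d/3}\le1/4.
$$
For $\theta<1/2$ and $g\ge0$ we have $U_\phi^\theta g=(U_\phi^{1/2}g^{1/(2\theta)})^{2\theta}$. By Jensen's inequality, the norm of $\KK_\theta^n$ on $L^{1/\theta}$ is at most $K^n(K^{-n}/4)^{2\theta}$. Fix $\theta<1/2$ for which this is at most $1/2$.

Let $P_w(y)=\Im w/|y-w|^2$, so that $U_\phi^\theta P_w^\theta=P_{\phi(w)}^\theta$. Put $g=\E P_a^\theta$, and note that $\|g\|_{1/\theta}\le\pi^\theta$. By \eqref{cav}, \eqref{force} and the inequality $|y-a|\ge|y-\Psi|$,
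$$
P_a(y)^\theta\le\frac{\eta^\theta}{|y-a|^{2\theta}}+\sum_{k=1}^K(\Im a_k)^\theta\Big|\frac{t_k}{y-\Psi}\Big|^{2\theta}.
$$
Fix $a_1$, $y$ and spanning directions. Then $t_1/(y-\Psi)$ is a rational function of $a_2,\dots,a_K$ with the polynomial denominator $(y-\Psi)\det H\prod_ka_k$, which has no zeros in $\C_+^{K-1}$. By Lemma \ref{l:cauchy}(ii), the expectation of the term $k=1$ does not decrease when $a_2,\dots,a_K$ are replaced by $\tilde a_2,\dots,\tilde a_K$. After this replacement the term equals $P_{\phi(a_1)}(y)^\theta$. Treating the other terms in the same way, we obtain
$$
g\le\eta^\theta\,f*|\cdot|^{-2\theta}+\KK_\theta g.
$$
The kernel $|x|^{-2\theta}$ is the sum of a function in $L^1$ and a function in $L^{1/\theta}$. So by Lemma \ref{l:dens} and Young's inequality, the convolution has $L^{1/\theta}$ norm at most $C_d$. Iterating $n$ times gives $\|g\|_{1/\theta}\le C_d\eta^\theta+\frac12\|g\|_{1/\theta}$. Since $P_a(y)\ge\chi(a)/2$ for $|y|\le1$, the lemma follows.
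\end{proof}

\begin{proof}[Proof of Theorem \ref{t:2}(ii)]
By Lemma \ref{l:frac} and Fatou's lemma, for each $\lambda\in I$ we have $\liminf_{\eta\downarrow0}\chi(a)/\eta<\infty$ almost surely. For almost every $\lambda$, the variable $a$ has a finite limit as $\eta\downarrow0$. By \eqref{Ima} and Fubini's theorem, the set
$$
N=\Big\{\lambda\in{\rm int}\,I:\ \int\frac{d\sigma(t)}{(t-\lambda)^2}=\infty\Big\}
$$
almost surely has Lebesgue measure zero. Define $N'$ in the same way from $\Gamma'$.

Let $\mu_e$ be the spectral measure of $\LL$ at $Y^e$. By \eqref{edge} it arises from $\sigma+\sigma'$ by a rank-one perturbation. The Aronszajn--Donoghue theorem (see \cite{SW}) says that such a measure is pure point on the set where $\int(t-\lambda)^{-2}d(\sigma+\sigma')(t)<\infty$. It remains to show that $\mu_e(N\cup N')=0$.

Condition on $\Gamma$, and let $w=(1+i\eta)\Gamma$, so that $\Im w\ge0$. Let $a'$ be defined by \eqref{a} with $\Gamma'$. It is independent of $\Gamma$, and $|a'+w|\ge\eta$. Hence
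$$
\E\Big[\Im\frac{-1}{1+\Gamma+\Gamma'}\,\Big|\,\Gamma\Big]=\E\Big[\Im\frac{-(1+i\eta)}{a'+w}\,\Big|\,\Gamma\Big]\le\pi\|f\|_\infty+1\le C_d.
$$
Thus $\E[\mu_e\,|\,\Gamma]$ has a bounded density in the interior of $I$. Since $N$ is determined by $\Gamma$, we get $\mu_e(N)=0$ almost surely. By symmetry $\mu_e(N')=0$.

The vectors $Y^e$ span a dense subspace of $(\ker\LL)^\perp$, and $\LL\le2Z$. So the spectrum above $(1+\eps)\lambda_*$ is pure point. Finally, almost surely there are vertices whose $Z$ directions are arbitrarily close to parallel. Hence $\|\LL\|\ge Z>(1+\eps)\lambda_*$, and this part of the spectrum is non-empty.
\end{proof}

\end{document}
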